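\documentclass[12pt]{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\titleformat{\section}[runin]{\normalsize\bfseries}{\thesection.}{0.5em}{}[.]
\titleformat{\subsection}[runin]{\normalsize\itshape}{\thesubsection.}{0.3em}{}[.]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Hf}{\mathfrak{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\large\textbf{CAUSAL EFFECTS ON PROCESS GRAPHS\\ UNDER SPECTRAL ERROR}\\[2mm]
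\normalsize\textbf{THE LIMITS OF IDENTIFICATION BEYOND A SINGLE FREQUENCY}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At each frequency, the spectral density of a structural vector autoregressive (SVAR) process satisfies the equations of a linear structural equation model on the process graph. By combining frequencies one can identify effects that these equations leave open. We show that this gain is unstable unless the lags are bounded. Consider a stable recursive SVAR process on any process graph, possibly with cycles and latent processes. Among models with nearby coefficients, uniform convergence of the spectral density forces convergence of an effect at a given frequency if and only if the equations at that one frequency determine the effect locally. At generic parameters and frequencies in $(0,\pi)$, and for small perturbations that leave each fixed lag asymptotically unchanged, the graph places each effect in one of three regimes. The spectral error needed to hide a fixed change of the effect in a model of order $p$ is bounded below, is of exact order $1/\log p$, or is $O(p^{-1}\log p)$. Without latent processes, and with the contemporaneous ordering known, we solve the global problem. The smallest error is $(\pi d+o(1))/\log p$, where $d$ is a geodesic distance in the solution set of the frequency-wise equations, and it stays away from zero if $d$ is infinite. On the complete graph, the distance to a vanishing direct effect is the arcsine of the generalised partial directed coherence.
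\end{abstract}

\section{Introduction}
Whether a causal effect can be computed from observations depends on what is known about the causal structure. For time series, one may know which process drives which and yet know nothing about the delays. Such knowledge is encoded by the \emph{process graph}, which has one vertex for each process. Reiter, Gerhardus, Wahl and Runge \cite{partI} showed that an SVAR process is, under summability conditions, a linear structural causal model on this graph. In particular, its spectral density factorises at each frequency like the covariance matrix of a \emph{structural equation model} (SEM). Identification formulae, such as the front-door and instrumental formulae, can therefore be applied one frequency at a time. This calculus has since been extended to the latent factor half-trek criterion \cite{partII}, to inference under a known bound on the order \cite{asymptotic}, and to periodic coefficients \cite{periodic}.

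The frequency-wise equations do not express that causes precede their effects. That constraint ties different frequencies together, and it carries information. Without latent processes, lagged feedback can be recovered by spectral factorisation \cite{andersongevers}. Temporal structure can also remove latent confounding when no instrument is available \cite{geiger,hochsprung}. The outlook of \cite{partI} asks how much is lost by discarding the temporal structure, and anticipates that links on cycles will generally require information about the lags. We study this question when the spectral density is known up to a small relative error, uniformly over all frequencies.

\paragraph{Earlier work on stability.}
Spectral factorisation is known to be discontinuous in the uniform norm \cite{anderson,jacob}. For a scalar polynomial of degree $p$, errors can be amplified by a factor of order $\log p$ \cite{boche}, whereas continuity results are available in integral norms \cite{barclay,ephremidze}. These results concern factors without zero constraints or latent components, so they do not tell which effects on a given graph are affected. The fragility of long-run effects has a long history in econometrics \cite{sims,faust,poetscher}. There the difficulty is that the data do not control the spectral density at a single frequency, while we grant this control from the start. For static SEMs, condition numbers of identification are studied in \cite{sankararaman}.

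Our contributions, all for stable recursive SVAR processes, are the following.
\begin{enumerate}
\item Theorem \ref{thm:move} applies to every process graph. Any solution of the equations at one frequency that is connected to the true solution is attained by processes of order $p$ whose spectral density is uniformly within $O(1/\log p)$ of the true one. It follows that an effect is locally stable under spectral errors exactly if it is locally identified at its own frequency (Corollary \ref{cor:complete}). In this sense the frequency-wise approach of \cite{partI} cannot be improved.
\item Theorem \ref{thm:types} sorts effects into three types, with cycles and latent processes allowed. The type depends only on the graph and the effect, and it governs how the instability grows with the order (Table \ref{tab:types}). This result concerns generic parameters, frequencies in $(0,\pi)$, and small perturbations that vanish at each fixed lag.
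\item Theorem \ref{thm:exact} treats graphs without latent processes, for a known contemporaneous ordering. It needs no genericity and no restriction to nearby models. It determines which values of an effect are compatible with arbitrarily small errors, and gives the smallest error at order $p$ with its sharp constant. Corollary \ref{cor:pdc} evaluates this constant on complete graphs.
\end{enumerate}
The proofs draw on classical ideas, namely the asymptotics of trigonometric series with slowly varying coefficients \cite[Chapter V]{zygmund}, Bishop's construction of analytic discs \cite{bishop}, and the complexification of real analytic equations \cite{ber}. We prove the versions that we need.

\begin{table}
\centering
\begin{tabular}{c|c|l}
\textbf{Type} & \textbf{Error that hides a fixed change} & \textbf{Examples}\\ \hline
I & bounded away from $0$ & front-door, instrument, $3$-cycle\\
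II & of exact order $1/\log p$ & feedback pair $X\rightleftarrows Y$\\
III & $O(p^{-1}\log p)$ & a single confounded link
\end{tabular}
\caption{The three types of effects under the assumptions of Theorem \ref{thm:types}. The error is the uniform relative error in the spectral density, and $p$ is the order of the perturbed process.}
\label{tab:types}
\end{table}

Section \ref{sec:illustration} shows the mechanism on two processes, and Section \ref{sec:prelim} fixes the notation. Section \ref{sec:general} treats general graphs and Section \ref{sec:exact} graphs without latent processes. Section \ref{sec:outlook} lists what remains open. The three theorems are proved in the Appendix.

\section{Illustration of main results}\label{sec:illustration}
Let $X$ and $Y$ be independent white noise processes of unit variance. Their spectral density is the identity matrix, and neither affects the other. Suppose we only know that the spectral density is uniformly close to the identity.

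\textbf{One link.} On the process graph $X\to Y$, the direct effect-function is $\Hf_{X,Y}=\Sp_{Y,X}/\Sp_X$. We conclude that the effect is small at every frequency, whatever the lags.

\textbf{Two links.} On the graph $X\rightleftarrows Y$, the equations at one frequency no longer determine the effect, because any rotation of the two structural equations is another solution. If all effects are lagged, the exact spectral density still singles out one model. An approximate spectral density does not. Write $s_n=1+\frac12+\dots+\frac1n$ and consider the autoregressive operator
\[
A(z)=\begin{pmatrix}\cos f_n(z)&\sin f_n(z)\\-\sin f_n(z)&\cos f_n(z)\end{pmatrix},
\qquad f_n(z)=\frac{0.4}{s_n}\sum_{k=1}^n\frac{z^k}{k}.
\]
It satisfies $A(0)=I$ and $\det A=1$. The absolute values of its lag coefficients sum to at most $2(e^{0.4}-1)<1$, which is the strictest stability condition used in \cite{partI}. The spectral density has eigenvalues $\exp(\pm2\im f_n)$. Since $|\sum_{k\le n}\sin(k\omega)/k|\le2$, they tend to one uniformly in the frequency. Nevertheless,
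\[
\Hf_{X,Y}(0)=\tan 0.4\approx0.42\qquad\text{for every }n.
\]
Taylor polynomials of $A$ give SVAR processes with the same properties, up to arbitrarily small errors.

This example is an instance of the known discontinuity of spectral factorisation. What we take from it is a geometric picture. As $\omega$ decreases to $0$, the matrix $A(e^{-i\omega})$ travels along the set of solutions, at a pace that is slow on the scale of $\log\omega$. We will see that every path of solutions, on every graph, can be travelled in this way. Without latent processes, the shortest path gives the asymptotically smallest error.

\section{Preliminaries}\label{sec:prelim}
We write $B^*$ for the conjugate transpose of a matrix and $\|B\|$ for its operator norm. For a matrix power series, $\|\cdot\|_1$ is the sum of the norms of its coefficients.

\subsection{SVAR processes as matrix polynomials}
Fix a process graph $G=(\mathbf V,D)$, where $\mathbf V=\mathbf O\cup\mathbf L$ consists of $m$ observed processes and some latent processes. An SVAR process consistent with $G$ satisfies
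\[
\X(t)=\sum_{k=0}^p\Phi(k)^\top\X(t-k)+\eta(t).
\]
Here $\eta$ is Gaussian white noise with positive diagonal covariance $\mathbf w$, and $\Phi(k)_{V,W}=0$ unless $V\to W$, or $V=W$ and $k\ge1$. We consider recursive processes and fix an ordering of $\mathbf V$ that all contemporaneous effects respect. The process is encoded by
\[
A(z)=\mathbf w^{-1/2}\Big(I-\sum_{k=0}^p\Phi(k)^\top z^k\Big).
\]
Let $\M$ be the space of complex $\mathbf V\times\mathbf V$ matrices $B$ with $B_{W,V}=0$ unless $V=W$ or $V\to W$.

\begin{definition}[Model]
A \emph{model} on $G$ is a polynomial $A$ with real coefficients in $\M$ such that $A(z)$ is invertible for $|z|\le1$ and $A(0)$ is lower triangular with positive diagonal. Its \emph{order} is its degree. A sequence of models converges \emph{lag-wise} if the coefficient of each fixed power of $z$ converges.
\end{definition}

Models correspond bijectively to the stable processes just described. For invertible $B\in\M$ put
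\[
\sigma(B)=[B^{-1}B^{-*}]_{\mathbf O,\mathbf O}.
\]
The observed spectral density is $\Sp(\omega)=\sigma(A(e^{-i\omega}))$. With $B=A(e^{-i\omega})$, the direct effect-functions and causal transfer functions of \cite{partI} are
\begin{equation}\label{eq:effects}
\Hf_{V,W}(\omega)=-\frac{B_{W,V}}{B_{W,W}},\qquad
\Hf_{V\to W}(\omega)=\frac{(B^{-1})_{W,V}}{(B^{-1})_{V,V}}.
\end{equation}
We take \eqref{eq:effects} as the definition whenever the denominators are non-zero, also for stable processes that violate the summability conditions of \cite{partI}.

\begin{definition}[Spectral error]
For models $A,A'$ with spectral densities $\Sp,\Sp'$, let $\delta(A,A')$ be the smallest $\delta\ge0$ such that
$e^{-\delta}\Sp(\omega)\preceq\Sp'(\omega)\preceq e^{\delta}\Sp(\omega)$ for all $\omega$.
\end{definition}

\subsection{The fibre at one frequency}
For the rest of the paper we fix a model $A$ and a frequency $\omega\in[0,\pi]$, and we abbreviate
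\[
\zeta=e^{-i\omega},\qquad\theta=A(\zeta),\qquad \Sp_0=\Sp(\omega).
\]
Let $\M_\omega=\M$ if $0<\omega<\pi$. If $\omega\in\{0,\pi\}$, let $\M_\omega$ consist of the real matrices in $\M$.

\begin{definition}[Fibre]
The \emph{fibre} at $\omega$ is $\F=\{B\in\M_\omega\text{ invertible}:\sigma(B)=\Sp_0\}$.
\end{definition}

A point of $\F$ with non-zero diagonal is a solution of the frequency-wise equations of \cite{partI}, with link coefficients $-B_{W,V}/B_{W,W}$ and internal spectra $|B_{V,V}|^{-2}$. The only redundancy is that each row can be multiplied by a phase. This changes neither $\sigma$ nor the effects \eqref{eq:effects}.

The fibre is semialgebraic. We use three facts about such sets \cite[Chapter 2]{bcr}. They have finitely many connected components. Two points of one component are joined by a continuous semialgebraic path. Finally, every point in the closure of a semialgebraic set starts such a path that otherwise runs inside the set (curve selection). Semialgebraic paths have piecewise monotone coordinates, so they have finite length and a Lipschitz parameterisation.

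\section{Stable identification on general process graphs}\label{sec:general}
In this section, $G$ may contain cycles and latent processes. We first turn paths in the fibre into sequences of models, and then classify effects by their stability.

\subsection{Moving along the fibre}
The map $\sigma$ is real analytic, and its derivative $d\sigma_B$ is only real-linear. It vanishes on the velocity of a path in $\F$, but need not vanish on $i$ times the velocity. For a Lipschitz path $\gamma:[0,1]\to\F$ we define the length and the \emph{cost} by
\[
|\gamma|=\int_0^1\|\gamma'(t)\|\,dt,\qquad
c(\gamma)=\int_0^1\big\|\Sp_0^{-1/2}\,d\sigma_{\gamma(t)}(i\gamma'(t))\,\Sp_0^{-1/2}\big\|\,dt .
\]

\begin{theorem}[Moving along the fibre]\label{thm:move}
Let $\gamma$ be a Lipschitz path in $\F$ with $\gamma(0)=\theta$. For all large $p$ there are models $A_p$ on $G$ of order at most $p$ that converge lag-wise to $A$ and satisfy $A_p(0)=A(0)$, $A_p(\zeta)=\gamma(1)$ and
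\[
\limsup_{p\to\infty}\|A_p-A\|_1\le2|\gamma|,\qquad
\limsup_{p\to\infty}\,\delta(A,A_p)\log p\le\frac\pi2\,c(\gamma).
\]
\end{theorem}

The proof is in Appendix \ref{app:move}. Essentially, the coefficient added at lag $k$ is the increment of $\gamma$ between the times $s_{k-1}/s_p$ and $s_k/s_p$. The noise variances and the contemporaneous effects do not change.

\begin{remark}
Theorem 1 of \cite{partI} assumes that the auto-dependence coefficients of each process have absolute sum below one, and that the series $\sum_k\Lambda^k$ of powers of the direct effect-filter converges, which we read in $\ell^1$. Under the first condition, $\Lambda$ depends continuously on $A$ in $\|\cdot\|_1$. The second condition says that $\|\Lambda^k\|_1<1$ for some $k$. Both conditions are therefore open. If $A$ satisfies them and $\gamma$ is short, so do the models $A_p$ for large $p$.
\end{remark}

\begin{corollary}[Completeness of the frequency-wise equations]\label{cor:complete}
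Let $q$ be a complex-valued semialgebraic function that is continuous near $\theta$, for example one of the effects \eqref{eq:effects} or its modulus. The following are equivalent.
\begin{enumerate}
\item[(a)] There is an $r>0$ such that $q(A_n(\zeta))\to q(\theta)$ for all models $A_n$ on $G$, of any orders, with $\|A_n-A\|_1\le r$ and $\delta(A,A_n)\to0$.
\item[(b)] The function $q$ is constant on a neighbourhood of $\theta$ in $\F$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (b). Choose a closed ball of radius $r$ around $\theta$ on which $\sigma$ and $q$ are continuous, and such that $q$ is constant on its intersection with $\F$. The points $A_n(\zeta)$ lie in this ball and their accumulation points lie in $\F$. This gives (a).

If (b) fails, apply curve selection to $\{B\in\F:q(B)\ne q(\theta)\}$. Initial pieces of the resulting curve are arbitrarily short paths with $q(\gamma(1))\ne q(\theta)$. By Theorem \ref{thm:move}, (a) fails for every $r$.
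\end{proof}

\subsection{Three types of effects}
Let $q$ be a complex rational function on $\M$, such as an effect in \eqref{eq:effects}. Write $d\sigma(v)=\partial\sigma(v)+\partial\sigma(v)^*$, where $\partial\sigma$ is the complex-linear part of $d\sigma$. Then $v\in\ker\partial\sigma$ if and only if both $v$ and $iv$ lie in $\ker d\sigma$.

\begin{definition}[Regular points and types]
A matrix $B\in\M$ at which $\sigma$ and $q$ are defined is \emph{regular} if each of the linear maps $d\sigma$, $(d\sigma,dq)$, $\partial\sigma$ and $(\partial\sigma,dq)$ attains its maximal rank at $B$. We say that $q$ has
\begin{itemize}
\item \emph{type I} if, at regular points, $dq$ vanishes on $\ker d\sigma$;
\item \emph{type II} if it vanishes on $\ker\partial\sigma$ but not on $\ker d\sigma$;
\item \emph{type III} if it does not vanish on $\ker\partial\sigma$.
\end{itemize}
\end{definition}

The type is found by comparing the four maximal ranks, so it depends only on $G$ and $q$. The points that are not regular lie in a proper real algebraic subset of $\M$. Suppose that $0<\omega<\pi$ and that lags $1$ and $2$ are allowed on all links and auto-dependencies. As $\zeta$ and $\zeta^2$ span $\C$ over $\R$, the point $\theta$ is then regular for almost all coefficients.

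An \emph{$r$-perturbation} of $A$ is a sequence of models $A_p$ on $G$, defined for large $p$, such that $A_p$ has order at most $p$, $\|A_p-A\|_1\le r$, and $A_p\to A$ lag-wise. It \emph{changes $q$} if $q(A_p(\zeta))$ is a constant different from $q(\theta)$.

\begin{theorem}[Trichotomy]\label{thm:types}
Let $0<\omega<\pi$ and let $\theta$ be regular. There are $C,r_0>0$ such that the following holds for every $0<r\le r_0$.
\begin{enumerate}
\item[(I)] If $q$ has type I, every $r$-perturbation satisfies
\[
|q(A_p(\zeta))-q(\theta)|\le C\,\delta(A,A_p).
\]
\item[(II)] If $q$ has type II, every $r$-perturbation satisfies
\[
|q(A_p(\zeta))-q(\theta)|\le C\,\delta(A,A_p)\log p+o(1),
\]
and some $r$-perturbation changes $q$ with $\delta(A,A_p)=O(1/\log p)$.
\item[(III)] If $q$ has type III, some $r$-perturbation changes $q$ with $\delta(A,A_p)=O(p^{-1}\log p)$.
\end{enumerate}
\end{theorem}

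The proof is in Appendix \ref{app:types}. An effect that is generically a rational function of $\Sp_0$ has type I. This covers the front-door and instrumental examples of \cite{partI}. The next statement deals with cycles. Its second part is the complex analogue of a dimension result in \cite{amendola}.

\begin{proposition}\label{prop:types}
Suppose that there are no latent processes.
\begin{enumerate}
\item[(a)] No effect has type III.
\item[(b)] If $G$ has no cycle of length two, all effects \eqref{eq:effects} have type I.
\item[(c)] If $G$ has more than $m(m-1)/2$ links, some direct effect has type II.
\end{enumerate}
\end{proposition}

\begin{proof}
The map $\partial\sigma_B(v)=-B^{-1}(vB^{-1})B^{-*}$ is injective, which proves (a). It also shows that
\[
\ker d\sigma_B=\{ZB\in\M:Z+Z^*=0\}.
\]
The diagonal $Z$ contribute a subspace of real dimension $m$, which is tangent to the changes of row phases. Without cycles of length two, this is the whole kernel at $B=I$, and hence at every point of maximal rank. This proves (b).

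Under (c), the kernel has dimension at least $2(m+|D|)-m^2>m$. At a point with non-zero diagonal, a direction in which no direct effect changes has the form $ZB$ with $Z$ diagonal. So some direct effect is not of type I, and (a) applies.
\end{proof}

\begin{example}[One confounded link]
Let $G$ consist of $X\to Y$ and $X\leftarrow L\to Y$, with $L$ latent. By varying row $Y$ of $B$ we can move row $Y$ of $B^{-1}$ in any direction while row $X$ stays fixed. Let $n\ne0$ be orthogonal to both rows. In the directions $n$ and $in$, the matrix $\sigma$ is constant to first order. Row $X$ has no $Y$-coordinate, so $n_X=0$ would generically force $n_L=0$ and then $n_Y=0$. Hence $n_X\ne0$, and $\Hf_{X,Y}=(B^{-1})_{Y,X}/(B^{-1})_{X,X}$ has type III.
\end{example}

\begin{example}[Type II without cycles]
Let $G$ consist of $X\to Y_j$ and $X\leftarrow L_j\to Y_j$ for $j=1,2$, with $L_1,L_2$ latent. Write $h_j=\Hf_{X,Y_j}$, and let $\mu_j$ be the cross-spectrum of the residual $Y_j-h_jX$ with $X$. The two residuals are uncorrelated, so generically
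\[
h_1=\frac{\Sp_{Y_1,Y_2}-\bar h_2\Sp_{Y_1,X}}{\Sp_{X,Y_2}-\bar h_2\Sp_X}.
\]
On the complex space $\ker\partial\sigma$, the differential $dh_1$ is therefore both linear and antilinear, so it vanishes. Now multiply both links $L_j\to Y_j$ by a phase $u$ and replace $h_j$ by $h_j+(1-u)\mu_j/\Sp_X$. This preserves $\Sp_X$, the cross-spectra $\Sp_{Y_j,X}$, and the conditional spectrum of $(Y_1,Y_2)$ given $X$. It thus moves $h_1$ within the fibre, and $h_1$ has type II.
\end{example}

\section{The exact error without latent processes}\label{sec:exact}
In this section, $\mathbf L=\emptyset$. The exact spectral density then determines the model, by uniqueness of the stable spectral factor. We compare $A$ with all models on $G$, near or far.

\subsection{A geodesic formula}
The fibre is now the compact set
\[
\F=\{Q\theta\in\M_\omega:Q\text{ unitary}\}.
\]
We give a path $\gamma(t)=Q(t)\theta$ the \emph{angular length} $\int\|Q'(t)\|\,dt$. A claim about the effects at frequency $\omega$ is a set $T\subset\M_\omega$. Let $d(T)$ be the infimum of the angular lengths of Lipschitz paths in $\F$ from $\theta$ to the closure $\overline T$. It is finite exactly if $\overline T$ meets the connected component of $\theta$. The spectral error needed to make the claim true at order $p$ is
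\[
\Delta_p(T)=\inf\{\delta(A,A'):A'\text{ a model on $G$ of order at most $p$},\ A'(\zeta)\in T\}.
\]

\begin{theorem}[Geodesic formula]\label{thm:exact}
Suppose that there are no latent processes, and let $T\subset\M_\omega$. If $d(T)<\infty$, then
\[
\lim_{p\to\infty}\Delta_p(T)\log p=\pi\,d(T).
\]
If $d(T)=\infty$, then $\inf_p\Delta_p(T)>0$.
\end{theorem}

The proof is in Appendix \ref{app:exact}. The theorem describes what the other frequencies contribute when no bound on the order is available. They select one connected component of the solutions at frequency $\omega$, and they exclude no point of that component. The theorem also shows that the constant $\pi/2$ in Theorem \ref{thm:move} cannot be lowered.

\subsection{Consequences for cycles}
On a complete graph, the distance has a closed form. For $m=2$ this is the feedback pair of Section \ref{sec:illustration}.

\begin{corollary}[Prescribing a direct effect]\label{cor:pdc}
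Suppose that there are no latent processes and that $G$ has links in both directions between any two processes. Let $V\ne W$ and $h\in\C$, with $h$ real if $\omega\in\{0,\pi\}$. For the claim $T$ that $\Hf_{V,W}(\omega)=h$,
\[
\lim_{p\to\infty}\Delta_p(T)\log p=\pi\arcsin\frac{|x_W|}{\|x\|},\qquad x=\theta(e_V+he_W).
\]
\end{corollary}

\begin{proof}
A point $Q\theta$ lies in $\overline T$ if and only if $(Qx)_W=0$. Write $x/\|x\|=e\sin\alpha+y\cos\alpha$, where $0\le\alpha\le\pi/2$, $e$ is a unit multiple of $e_W$, and $y$ is a unit vector with $y_W=0$. The spherical distance from $x/\|x\|$ to the vectors with vanishing $W$-coordinate is $\alpha$. A unitary path moves a unit vector by at most its angular length, so $d(T)\ge\alpha$. The rotation in the plane of $e$ and $y$ gives equality, and it can be taken real if $\omega\in\{0,\pi\}$.
\end{proof}

For $h=0$, the ratio $|x_W|/\|x\|$ is the modulus of the \emph{generalised partial directed coherence} from $V$ to $W$ \cite{baccala}, computed from the structural coefficients. This measure thus has an operational meaning. Its arcsine gives, asymptotically and in units of $\pi/\log p$, the smallest spectral error that can erase the link at frequency $\omega$.

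Longer cycles behave differently.

\begin{corollary}[Longer cycles are stable]
Suppose that $G$ has no latent processes and no cycle of length two. Let $0<\omega<\pi$, let $d\sigma$ have maximal rank at $\theta$, and let $\theta$ have non-zero diagonal. If $\delta(A,A_n)\to0$ for models $A_n$ on $G$ of any orders, then all their direct effects at $\omega$ converge to those of $A$.
\end{corollary}

\begin{proof}
By the proof of Proposition \ref{prop:types}, $\F$ is a manifold of dimension $m$ near every point of the torus obtained by changing the row phases of $\theta$. This torus is therefore open and closed in $\F$. Apply Theorem \ref{thm:exact} to the complement of any open neighbourhood of the torus.
\end{proof}

\section{Summary and outlook}\label{sec:outlook}
We asked what the process graph and an approximate spectral density reveal about a causal effect at one frequency.

\subsection{Summary}
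If the lags are unrestricted, the frequency-wise equations of \cite{partI} account for all locally stable identification. Without latent processes, the remaining frequencies select a component of the solution set, and a bound $p$ on the order adds information on the scale $1/\log p$. For stable recovery, the expectation of \cite{partI} about cycles is confirmed on the feedback pair. On fully observed graphs whose cycles are all longer, the contemporaneous ordering is generically the only temporal information needed.

\subsection{Outlook}
\emph{Latent processes.} We have not determined the sharp constant for type II effects in the presence of latent processes, nor the exact rate for type III effects. Our lower bounds for these graphs are local.

\emph{Graphical criteria.} The type of an effect is decided by four ranks. It would be useful to read it directly from the graph, beyond the cases in Proposition \ref{prop:types}.

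\emph{Frequency bands.} Our constructions change the effects only on bands that shrink as $p$ grows. They leave room for stable estimation of effects averaged over a fixed band, and the best trade-off between bandwidth and sample size is a natural next question.

\appendix

\section{Proof of Theorem \ref{thm:move}: moving along the fibre}\label{app:move}
The first lemma inserts a perturbation that is concentrated near $z=1$ into the model at the point $\zeta$.

\begin{lemma}[Insertion]\label{lem:insert}
Let $K\subset\M$ be a compact set of invertible matrices containing $\theta$. Let $g_p$ be $\M$-valued polynomials of degree at most $p$, with real coefficients if $\zeta$ is real. Suppose that, for some $\eta_p,\xi_p\to0$,
\begin{align*}
&\theta+g_p(z)\in K\quad\text{and}\quad|1-z|\,\|g_p(z)\|\le\eta_p&&\text{for }|z|\le1,\\
&\|\Sp_0^{-1/2}\sigma(\theta+g_p(z))\Sp_0^{-1/2}-I\|\le\xi_p&&\text{for }|z|=1.
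\end{align*}
Then for large $p$ there are models $A_p$ of order at most $p$ that converge lag-wise to $A$ and satisfy $A_p(0)=A(0)$, $A_p(\zeta)=\theta+g_p(1)$ and
\[
\|A_p-A\|_1\le2\|g_p\|_1+O(\eta_p),\qquad\delta(A,A_p)\le(1+o(1))\,\xi_p+O(\eta_p).
\]
\end{lemma}

\begin{proof}
Let $\bar g_p$ be the polynomial with conjugated coefficients, and set
\[
A_p(z)=A(z)+g_p(z/\zeta)+\bar g_p(z\zeta)+e_p(z),
\]
omitting the third term if $\zeta$ is real. Since $g_p(0)$ and, for non-real $\zeta$, $\bar g_p(\zeta^2)$ are $O(\eta_p)$, the required values at $0$ and $\zeta$ are obtained with a real $\M$-valued polynomial $e_p$ of degree at most two and norm $O(\eta_p)$. Then $A_p$ has real coefficients in $\M$, and the bound on $\|A_p-A\|_1$ holds. The coefficients of $(1-z)g_p$ have norm at most $\eta_p$. Hence the $k$-th coefficient of $g_p$ has norm at most $(k+1)\eta_p$, which gives lag-wise convergence.

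Choose $b>0$ such that $\theta+x+y$ is invertible whenever $\|x\|\le2b$ and $\theta+y\in K$. For such $x,y\in\M$ put
\[
R(x,y)=\sigma(\theta+x)^{-1/2}\sigma(\theta+x+y)\sigma(\theta+x)^{-1/2}.
\]
The derivative of $R$ in $x$ is smooth, and it vanishes at $y=0$ because $R(x,0)=I$. By compactness,
\begin{equation}\label{eq:mixed}
\|R(x,y)-R(0,y)\|\le C\|x\|\|y\|.
\end{equation}
Fix a small neighbourhood of $\zeta$ in the closed disc on which $\|A(z)-\theta\|\le b$. There $A_p(z)=\theta+x+y+O(\eta_p)$, with $x=A(z)-\theta$ and $y=g_p(z/\zeta)$. So $A_p(z)$ is invertible for large $p$. Moreover $\|x\|\|y\|=O(|z-\zeta|\,\|y\|)=O(\eta_p)$. On the unit circle, \eqref{eq:mixed} therefore gives
\[
\|\sigma(A(z))^{-1/2}\sigma(A_p(z))\sigma(A(z))^{-1/2}-I\|\le\xi_p+O(\eta_p).
\]
The same statements hold near $\bar\zeta$ by conjugation. On the rest of the disc they hold because $A_p=A+O(\eta_p)$. Thus $A_p$ is a model, and taking logarithms bounds $\delta(A,A_p)$.
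\end{proof}

The second lemma shows that a polynomial whose coefficients are the increments of a path follows that path. Recall that $s_k$ is the $k$-th harmonic sum, with $s_0=0$.

\begin{lemma}[Slowly varying coefficients]\label{lem:slow}
Let $\Gamma:\R\to\M$ be twice continuously differentiable and constant on $[1,\infty)$, with $\|\Gamma''\|\le M$. Put $\lambda=s_p$, $t_k=s_k/\lambda$ and
\[
g(z)=\sum_{k=1}^p\big(\Gamma(t_k)-\Gamma(t_{k-1})\big)z^k .
\]
For every $|z|\le1$ there are $t\ge0$ and $\nu\in\C$ with $|\re\nu|\le3$ and $|\im\nu|\le\pi/2$ such that
\[
\Gamma(0)+g(z)=\Gamma(t)+\frac\nu\lambda\,\Gamma'(t)+O(M/\lambda^2),
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
For $z=1$ take $t=1$ and $\nu=0$. Otherwise let $n=\lceil1/|1-z|\rceil$, so that $1\le n|1-z|\le3$. For every $k\ge1$ let $d_k$ be the mean of $\Gamma'$ over $[t_{k-1},t_k]$. Then $\lambda g(z)=\sum_{k\ge1}d_kz^k/k$, and
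\begin{equation}\label{eq:dk}
\|d_{k+1}-d_k\|\le\frac{2M}{k\lambda},\qquad
\|d_k-d_n\|\le\frac M\lambda\big(1+|\log(k/n)|\big).
\end{equation}
With $u_k=(d_k-d_n)/k$ we have
\[
\lambda g(z)=-d_n\log(1-z)+\sum_{k\le n}u_k+\sum_{k\le n}u_k(z^k-1)+\sum_{k>n}u_kz^k .
\]
The first sum equals $\lambda(\Gamma(t_n)-\Gamma(0))-s_nd_n$. The second has norm at most $|1-z|\sum_{k\le n}\|d_k-d_n\|=O(M/\lambda)$. As $u_n=0$, summation by parts bounds the third by
\[
\frac1{|1-z|}\sum_{k\ge n}\|u_{k+1}-u_k\|\le\frac{nM}{\lambda}\sum_{k\ge n}\frac{3+\log(k/n)}{k^2}=O(M/\lambda).
\]
Finally, $d_n=\Gamma'(t_n)+O(M/\lambda)$. The claim follows with $t=t_n$ and $\nu=-\log(1-z)-s_n$. Indeed, $\re\nu\in[-1-\log3,0]$, and $|\im\nu|=|\arg(1-z)|\le\pi/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:move}]
We may assume that $\gamma$ is not constant. Write $E(B,v)=\Sp_0^{-1/2}d\sigma_B(v)\Sp_0^{-1/2}$ and fix $0<\kappa<1/4$. Reparameterise $\gamma$ on $[2\kappa,1-2\kappa]$ so that $\|E(\gamma,i\gamma')\|+\kappa\|\gamma'\|$ is almost everywhere constant, and extend it to $\R$ by its end values. The path is still Lipschitz, and almost everywhere
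\[
E(\gamma,\gamma')=0,\qquad\|E(\gamma,i\gamma')\|\le c_\kappa:=\frac{c(\gamma)+\kappa|\gamma|}{1-4\kappa}.
\]
Implied constants may now depend on $\gamma$ and $\kappa$.

Let $\lambda=s_p$ and $\mu=\lambda^{-2/3}$. Let $\Gamma$ be the convolution of $\gamma$ with a fixed smooth probability density rescaled to $[-\mu,\mu]$. Then $\Gamma'=O(1)$ and $\Gamma''=O(1/\mu)$. For large $p$, the path $\Gamma$ equals $\theta$ on $(-\infty,\kappa]$ and $\gamma(1)$ on $[1-\kappa,\infty)$. If $|s-t|\le\mu$, then $\gamma(s)-\Gamma(t)=O(\mu)$, so
\[
\Sp_0=\sigma(\gamma(s))=\sigma(\Gamma(t))+d\sigma_{\Gamma(t)}\big(\gamma(s)-\Gamma(t)\big)+O(\mu^2).
\]
Averaging over $s$ removes the linear term. Since $\Gamma'(t)$ is the same average of $\gamma'(s)$, we obtain
\begin{equation}\label{eq:smooth}
\sigma(\Gamma)=\Sp_0+O(\mu^2),\qquad E(\Gamma,\Gamma')=O(\mu),\qquad\|E(\Gamma,i\Gamma')\|\le c_\kappa+O(\mu).
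\end{equation}

Let $g_p$ be the polynomial of Lemma \ref{lem:slow}. It is real if $\zeta$ is real, and it satisfies $\theta+g_p(1)=\gamma(1)$ and $\|g_p\|_1\le|\gamma|$. By that lemma, the values of $\theta+g_p$ on the closed disc are within $o(1)$ of the image of $\gamma$. So they lie in a fixed compact set of invertible matrices. Expanding $\sigma$ at $\Gamma(t)$ and using \eqref{eq:smooth} gives
\[
\Sp_0^{-1/2}\sigma(\theta+g_p(z))\Sp_0^{-1/2}-I
=\frac{\im\nu}{\lambda}E(\Gamma(t),i\Gamma'(t))+O\Big(\mu^2+\frac\mu\lambda+\frac1{\mu\lambda^2}\Big).
\]
We can thus take $\xi_p=\pi c_\kappa/(2\lambda)+O(\lambda^{-4/3})$ in Lemma \ref{lem:insert}.

The coefficients $d_k/(k\lambda)$ of $g_p$ vanish for $k\le p^\kappa/e$, because then $t_k\le\kappa$. By \eqref{eq:dk}, consecutive coefficients differ by $O(k^{-2})$. These differences are the coefficients of $(1-z)g_p$, so we can take $\eta_p=O(p^{-\kappa})$.

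As $\lambda\sim\log p$, Lemma \ref{lem:insert} proves the theorem with $c_\kappa$ in place of $c(\gamma)$. Letting $\kappa$ tend to zero slowly enough with $p$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:types}: the trichotomy}\label{app:types}
We use the following consequence of the constant rank theorem, for smooth and for holomorphic maps. If $f$ has constant rank near a point and $dh$ vanishes on $\ker df$ near that point, then locally $h=\chi\circ f$, where $\chi$ is smooth, respectively holomorphic, near the image point.

Put $\tilde\sigma(B,\Xi)=[B^{-1}\Xi^{-\top}]_{\mathbf O,\mathbf O}$. This map is holomorphic in $(B,\Xi)\in\M\times\M$ near $(\theta,\bar\theta)$. We have $\sigma(B)=\tilde\sigma(B,\bar B)$, and $\partial\sigma_B$ is the derivative of $\tilde\sigma$ in its first argument. Let $k$ be the rank of $\partial\sigma_\theta$. A holomorphic function near $(\theta,\bar\theta)$ that vanishes for $\Xi=\bar B$ vanishes identically. Applying this to minors, we see that the derivative of $\tilde\sigma$ in $B$ has rank $k$ throughout a neighbourhood of $(\theta,\bar\theta)$. If $q$ has type II, the same is true of $(\tilde\sigma,q)$. We abbreviate $\delta_p=\delta(A,A_p)$.

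\subsection{Type I}
Near $\theta$ we have $q=\chi\circ\sigma$ with $\chi$ smooth. Since $\|A_p(\zeta)-\theta\|\le r_0$, a small $r_0$ gives
\[
|q(A_p(\zeta))-q(\theta)|\le C\|\sigma(A_p(\zeta))-\Sp_0\|\le C'\delta_p.
\]
The last step follows from the definition of $\delta_p$ if $\delta_p\le1$, and from boundedness otherwise.

\subsection{Type II}
Near $\theta$, the fibre is a manifold with tangent space $\ker d\sigma_\theta$, on which $dq$ does not vanish. So $q$ changes along arbitrarily short smooth paths in $\F$, and Theorem \ref{thm:move} provides the asserted perturbation.

For the inequality, apply the constant rank theorem to $(B,\Xi)\mapsto(\tilde\sigma(B,\Xi),\Xi)$. It gives a holomorphic $\chi$ with $q(B)=\chi(\sigma(B),\bar B)$ near $\theta$. The function $\psi(B)=\chi(\Sp_0,\bar B)$ is antiholomorphic. For a small $r_0$,
\begin{equation}\label{eq:reflect}
|q(B)-\psi(B)|\le C\|\sigma(B)-\Sp_0\|\qquad\text{if }\|B-\theta\|\le2r_0.
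\end{equation}
Choose $0<b<1$ such that $\|A(z)-\theta\|\le r_0$ on $\Omega=\{|z|<1,\ |z-\zeta|<b\}$. For an $r$-perturbation, the functions
\[
u_p=q\circ A_p-\psi\circ A_p
\]
are harmonic on $\Omega$, continuous on its closure, and uniformly bounded. By \eqref{eq:reflect}, $|u_p(z)|\le C(\delta_p+|z-\zeta|)$ on the part of $\partial\Omega$ that lies on the unit circle. With a larger $C$ this also holds on the rest of $\partial\Omega$, where $|z-\zeta|=b$. The harmonic function $\re(1-z/\zeta)^{1/2}$ lies between $|z-\zeta|^{1/2}/\sqrt2$ and $|z-\zeta|^{1/2}$. Comparing with it, the maximum principle gives
\[
|u_p(z)|\le C\big(\delta_p+|z-\zeta|^{1/2}\big)\qquad\text{on }\Omega .
\]

Now $\partial u_p/\partial z=(q\circ A_p)'$. For $1-b/2<\rho<1$, the gradient estimate for harmonic functions on the disc with centre $\rho\zeta$ and radius $1-\rho$ yields
\[
|(q\circ A_p)'(\rho\zeta)|\le C\,\frac{\delta_p+(1-\rho)^{1/2}}{1-\rho}.
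\]
We integrate this from a fixed $\rho_1$ to $1-p^{-2}$. On the remaining segment we use $\|A_p'\|\le p\|A_p\|_1=O(p)$. Together,
\[
|q(A_p(\zeta))-q(A_p(\rho_1\zeta))|\le C\big(\delta_p\log p+(1-\rho_1)^{1/2}+p^{-1}\big),
\]
where $C$ depends neither on $\rho_1$ nor on the perturbation. Lag-wise convergence and the bound on $\|A_p\|_1$ imply $A_p(\rho_1\zeta)\to A(\rho_1\zeta)$. Letting first $p\to\infty$ and then $\rho_1\to1$ proves the inequality in (II).

\subsection{Type III}
We construct an analytic disc with boundary in $\F$ by Bishop's method, and then concentrate it near one frequency.

Among the real coordinates of the Hermitian matrix $\sigma(B)-\Sp_0$, choose $k$ whose complex-linear derivatives at $\theta$ are independent, and collect them in a map $f$ with values in $\R^k$. Let $\tilde f(B,\Xi)$ be the same linear functions of $\tilde\sigma-\Sp_0$. Near $(\theta,\bar\theta)$, the derivatives of $\tilde f$ and $\tilde\sigma$ in $B$ have the same kernel. The constant rank theorem for $(\tilde f,\Xi)$ gives a holomorphic $\chi$ with
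\begin{equation}\label{eq:factor}
\sigma(B)=\chi(f(B),\bar B)\qquad\text{near }\theta .
\end{equation}
Choose a complex-linear $J:\C^k\to\M$ with $df_\theta(Jy)=\re y$, and choose $v\in\ker\partial\sigma_\theta$ with $dq_\theta(v)\ne0$.

Let $\mathcal W$ be the Banach algebra of functions $\sum_{j\in\mathbb Z}a_jz^j$ on the unit circle with finite norm $\sum_j|a_j|3^{|j|}$. Complex conjugation is an isometry of $\mathcal W$. Let $\mathcal Y$ be the real Banach space of those $y\in\mathcal W^k$ that contain no negative powers and satisfy $\im y(-1)=0$. For $(\tau,y)\in\R\times\mathcal Y$ consider the equation
\[
f(\varphi(z))=0\quad\text{for }|z|=1,\qquad\text{where }\varphi(z)=\theta+\tau(1+z)v+Jy(z).
\]
Near $\theta$, the map $f$ is a convergent power series in $B-\theta$ and its conjugate. Hence $f\circ\varphi$ depends smoothly on $(\tau,y)$ near $(0,0)$, as a real-valued element of $\mathcal W^k$. At $(0,0)$ its derivative in $\tau$ vanishes. Its derivative in $y$ is $y\mapsto\re y$, an isomorphism from $\mathcal Y$ onto the real-valued elements. The implicit function theorem gives a solution $y=O(\tau^2)$.

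Fix a small $\tau\ne0$. The vector $y(-1)$ is real and $f(\theta+Jy(-1))=0$. As $x\mapsto f(\theta+Jx)$ is injective near $0\in\R^k$, we get $y(-1)=0$ and $\varphi(-1)=\theta$. By \eqref{eq:factor}, $\sigma(\varphi(z))=\chi(0,\overline{\varphi(z)})$ on the unit circle. The right-hand side is antiholomorphic in the disc and Hermitian on its boundary, so it is constant. Thus $\varphi$ maps the unit circle into $\F$. Moreover,
\[
q(\varphi(1))=q(\theta)+2\tau\,dq_\theta(v)+O(\tau^2)\ne q(\theta).
\]

For large $p$ put $s=12p^{-1}\log p$, $a=1-s$ and
\[
\beta(z)=\frac{z-a}{1-az},\qquad g=\varphi\circ\beta-\theta .
\]
The map $\beta$ preserves the unit disc and the unit circle, and $\beta(1)=1$. Since $\|\beta\|_1=1+2a\le3$, we have $\|g\|_1=O(\tau)$ uniformly in $p$. On the closed disc,
\[
|1+\beta(z)|=\frac{s|1+z|}{|1-az|}\le\frac{4s}{|1-z|},
\]
so $|1-z|\,\|g(z)\|=O(s)$. For $|z|\le1+s/4$ we have $|\beta(z)|\le\beta(1+s/4)\le5/3$, so $g$ is uniformly bounded there. By Cauchy's estimates, the coefficients of $g$ beyond degree $p$ have total norm $O(s^{-1}(1+s/4)^{-p})=O(p^{-2})$.

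Let $g_p$ be the Taylor polynomial of $g$ of degree $p$, with its constant term changed by $O(p^{-2})$ so that $g_p(1)=g(1)$. Lemma \ref{lem:insert} applies with $\eta_p=O(s)$ and $\xi_p=O(p^{-2})$. If $\tau$ is small enough, it yields an $r$-perturbation with $A_p(\zeta)=\varphi(1)$ and $\delta_p=O(p^{-1}\log p)$. \qed

\section{Proof of Theorem \ref{thm:exact}: the geodesic formula}\label{app:exact}
The lower bound rests on a limit to the speed at which an almost unitary holomorphic function can move along the unitary group.

\begin{lemma}[Speed limit]\label{lem:speed}
There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $U$ be a holomorphic function on the unit disc with invertible matrix values and $\|U\|,\|U^{-1}\|\le e^\varepsilon$, where $0<\varepsilon\le\varepsilon_0$. Then $N=(U+U^{-*})/2$ satisfies $\|N-U\|\le\sinh\varepsilon$ and
\[
\Big\|\frac{d}{d\rho}N(\rho\zeta)\Big\|\le\frac{4\varepsilon}{\pi}\cdot\frac{1+C\varepsilon}{1-\rho^2}\qquad(0\le\rho<1).
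\]
\end{lemma}

\begin{proof}
The singular value decomposition gives $\|U-U^{-*}\|\le2\sinh\varepsilon$, which is the first claim. For the second, we may assume $\zeta=1$, and we fix $\rho$. Multiplying $U$ on the left by a constant unitary matrix does the same to $N$. So we may also assume that $P=U(\rho)$ is positive definite, and then $P^{\pm1}=I+O(\varepsilon)$.

The Hermitian part of the holomorphic function $Z=(U-U^{-1})/2$ equals that of $(U-U^{-*})/2$. For each unit vector $x$, the function $x^*Zx$ therefore maps the disc into the strip $|\re w|\le\sinh\varepsilon$. The Schwarz--Pick lemma for this strip gives
\[
|x^*Z'(\rho)x|\le b:=\frac4\pi\cdot\frac{\sinh\varepsilon}{1-\rho^2}.
\]
Hence the Hermitian and skew-Hermitian parts of $Z'(\rho)$ both have norm at most $b$. At the point $\rho$,
\[
Z'=\tfrac12(U'+P^{-1}U'P^{-1})=U'+O(\varepsilon\|U'\|),
\]
so $\|U'\|=O(b)$ if $\varepsilon_0$ is small. The claim follows from
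\[
\frac{dN}{d\rho}=\tfrac12\big(U'-P^{-1}(U')^*P^{-1}\big)=\tfrac12\big(Z'-(Z')^*\big)+O(\varepsilon b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\emph{Upper bound.} For $p\ge2$ we have $\Delta_p(T)=\Delta_p(\overline T)$. Indeed, the value of a model at $\zeta$ can be moved to any nearby point of $\M_\omega$ by a small change at lags $1$ and $2$. Such a change preserves stability and affects $\delta$ continuously.

Without latent processes,
\[
d\sigma_B(v)=-B^{-1}\big(vB^{-1}+(vB^{-1})^*\big)B^{-*}.
\]
For $B\in\F$, the matrix $\Sp_0^{-1/2}B^{-1}$ is unitary. Along a path $\gamma=Q\theta$ in $\F$, the matrix $i\gamma'\gamma^{-1}=iQ'Q^*$ is Hermitian. So $c(\gamma)$ is twice the angular length of $\gamma$, and Theorem \ref{thm:move} gives $\limsup_p\Delta_p(T)\log p\le\pi d(T)$.

\emph{Lower bound.} Let $A_n$ be models of order at most $p_n\to\infty$ with $A_n(\zeta)\in T$ and $\delta_n=\delta(A,A_n)\to0$. We show that
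\begin{equation}\label{eq:goal}
d(T)<\infty\qquad\text{and}\qquad\pi\,d(T)\le\liminf_n\delta_n\log p_n .
\end{equation}
Together with the upper bound, this proves both parts of the theorem.

Put $\varepsilon_n=\delta_n/2+1/p_n$ and $U_n=A_nA^{-1}$. On the unit circle, $(U_n^*U_n)^{-1}=A\,\sigma(A_n)A^*$ and $I=A\,\sigma(A)A^*$. Hence $\|U_n^{\pm1}\|\le e^{\varepsilon_n}$ there. Both models are stable, so the maximum principle extends these bounds to the disc. For large $n$, let $N_n$ be as in Lemma \ref{lem:speed}, and consider the curves
\[
Q_n(\rho)=N_n(\rho\zeta),\qquad1-\varepsilon_n\le\rho\le1-\varepsilon_n/p_n .
\]
They have four properties.
\begin{enumerate}
\item Their lengths are at most $(1+o(1))\,\pi^{-1}\delta_n\log p_n+o(1)$. This follows from Lemma \ref{lem:speed}, since $1-\rho^2\ge(2-\varepsilon_n)(1-\rho)$ on the given range.
\item Their starting points tend to $I$. Every accumulation point of $U_n(0)$ is unitary and lower triangular with non-negative diagonal, so it equals $I$. By Lemma \ref{lem:speed}, $N_n$ changes by $O(\varepsilon_n\log(2/\varepsilon_n))$ between $0$ and $(1-\varepsilon_n)\zeta$.
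\item The end point of $Q_n\theta$ is within $O(\varepsilon_n)$ of $A_n(\zeta)\in T$. Indeed, $A_n=U_nA$ is uniformly bounded on the disc, so Bernstein's inequality gives $\|A_n'\|=O(p_n)$ and then $\|U_n'\|=O(p_n)$.
\item The distance from $Q_n(\rho)\theta$ to $\F$ tends to zero uniformly in $\rho$. The matrix $Q_n(\rho)$ is within $O(\varepsilon_n)$ of a unitary matrix, and $Q_n(\rho)\theta$ is within $O(\varepsilon_n)$ of $U_n(\rho\zeta)A(\rho\zeta)=A_n(\rho\zeta)\in\M_\omega$. So all accumulation points lie in $\F$.
\end{enumerate}
Pass to a subsequence along which $\delta_n\log p_n$ tends to its lower limit and the end points of $Q_n\theta$ converge to some $B\in\F\cap\overline T$. The finitely many components of $\F$ are compact and thus have positive distance from each other. By properties 2 and 4, $B$ lies in the component of $\theta$, so $d(T)<\infty$.

If the lower limit is finite, parameterise the curves $Q_n$ on $[0,1]$ at constant speed. By the Arzel\`a--Ascoli theorem and property 1, a subsequence converges uniformly to a path $Q$ with Lipschitz constant at most $\pi^{-1}\liminf_n\delta_n\log p_n$. The path $Q\theta$ runs in $\F$ from $\theta$ to $B$. This proves \eqref{eq:goal}.
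\end{proof}

\end{document}
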